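# The Minimax Cost of Per-Round Max-Min Fairness in Probabilistic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the fair probabilistic multi-armed bandit of Guo, Zhang, Li, and Krunz, a learner draws one of $K$ meta-arms from a lottery in each of $T$ rounds, and each meta-arm rewards $N$ arms. Their regret concerns the worst total reward, but their proofs bound a stronger quantity that charges every round's lottery for its own unfairness. We ask what this stronger guarantee costs. For all $K\ge2$, $N$ and $T$, we show that its minimax value is, up to absolute constants,

$$\min\Big\{T,\ \sqrt{KT}+\min\big\{\sqrt{T\log N}\,(\log K)^{1/4},\ T^{2/3}(\log N)^{1/3}\big\}\Big\}.$$

Confidence-bound analyses pay for the product of $K$ and $\log N$, and the upper bound shows that this is unnecessary. The classical rate $\sqrt{KT}$ remains attainable with $\exp(K/\sqrt{\log K})$ arms. The lower bound shows that, with more arms, fairness in every round is harder than fairness in total by an unbounded factor.

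**INDEX TERMS** Probabilistic multi-armed bandit, Max-min fairness, Per-round regret, Minimax rate, Mirror descent.

## I. INTRODUCTION

A network controller often takes one action that affects many users. The fair probabilistic multi-armed bandit (FP-MAB) of Guo et al. [1] models the actions as *meta-arms* and the users as *arms*. The goal is a lottery over meta-arms that maximizes the smallest expected reward. Two applications from [1] motivate our question.

**Wireless scheduling.** Suppose two links cannot transmit together. Serving one for the first half of the horizon and the other for the second half is max-min fair in total, although each link is starved for $T/2$ consecutive rounds. A link that needs service in a particular round cares about that round's lottery.

**Energy harvesting.** A source charges $N$ nodes over $K$ channels. The two numbers are unrelated, so the joint dependence on them matters. In particular, one wants to know whether every channel must be sampled often enough to certify it for every node.

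Guo et al. define regret through total rewards. Their proofs pass through an auxiliary quantity $R_T^f$, the sum of the fairness gaps of the individual lotteries, which is the quantity that matters in the first example. *How small can $R_T^f$ be, and is it harder to control than the regret it was introduced to bound?* Our contributions are as follows.

(1) We give an algorithm, Fair Probabilistic Tolled Mirror Descent (FP-TMD), that attains the rate in the abstract without knowing $T$. Entrywise confidence bounds give $O(\sqrt{KT\log(NKT)})$. When $\log N=K$, for example, the rate improves from more than $K\sqrt T$ to $\sqrt{KT}(\log K)^{1/4}$.

(2) We prove a matching lower bound for all $K\ge 2$, $N$ and $T$. It separates per-round from cumulative regret by a factor of order $(\log K)^{1/4}$.

(3) We extend the upper bound to selection quotas, and to reward maximization subject to a reward floor for every arm.

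## II. RELATED WORK

### A. Multi-Armed Bandit with Fairness Objectives and Constraints

For the optimistic algorithm FP-OFU, Equation (53) of [1] with confidence parameter $1/(NT)$ gives $\mathbb E[R_T^f]=O(K\sqrt{T\log(NT)\log T})$. Hossain et al. [2] measure Nash social welfare round by round. Shang et al. [3] study a cumulative min-max objective with relative losses.

For constrained problems, measures that forbid cancellation between rounds appear in Efroni et al. [4], Manupriya et al. [5], and Pandit et al. [6]. The standard optimistic argument, as in [4], gives $O(\sqrt{KT\log(NKT)})$ in our setting. This is the best earlier bound on $R_T^f$ that we know.

### B. Primal-Dual Learning and Sample Reuse

Playing a bandit algorithm against Hedge makes the costs of $K$ and $\log N$ additive [7], [8], but it controls only the *average* lottery. The closest work in technique is that of Zhang et al. [9] on multi-distribution learning. They run Hedge against empirical best responses computed from reused samples, and bound the Hedge trajectory up to polylogarithmic factors. We borrow the best response from reused samples. We replace the trajectory bound by an explicit toll, and in our problem the samples must come from lotteries that are themselves nearly fair.

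We also use mirror descent with the square-root potential [10], Hedge [11], and an estimator modeled on implicit exploration [12]. Obtaining negative terms from loss corrections [13] and from Bregman divergences [14] are known devices. The lower bound uses the $\chi^2$ method for mixtures [15].

## III. PROBLEM FORMULATION

In round $t$, the learner uses the past to choose a selection vector (lottery) $p_t\in\mathcal P$. It draws a meta-arm $a_t\sim p_t$ and observes $r_t\in[0,1]^N$, sampled afresh from an unknown distribution attached to $a_t$. As in [1], the coordinates of $r_t$ are not assumed independent. An arm not associated with $a_t$ receives zero.

The known set $\mathcal P$ is the probability simplex on $[K]$. The upper bound also allows any nonempty compact convex subset, such as the selection-quota polytope of [1]. After deleting unusable meta-arms, we may assume that $\mathcal P$ contains a strictly positive vector. Logarithms are natural, and Table 1 lists the notation.

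TABLE 1: Main notations.

| Notation | Meaning |
|---|---|
| $g_n\in[0,1]^K$ | mean rewards of arm $n$ under the $K$ meta-arms |
| $f(p)$ | $\min_n\langle p,g_n\rangle$ |
| $p^*,\ v$ | a maximizer of $f$ on $\mathcal P$, and $f(p^*)$ |
| $\delta(p)$ | the gap $v-f(p)$, convex and nonnegative on $\mathcal P$ |
| $L,\ \kappa$ | $1+\log N$ and $1+\log K$ |

**Definition 1** (Per-round regret)**.** *The per-round regret is $R_T^f=\sum_{t=1}^T\delta(p_t)$.*

The *cumulative* regret $R_T$ of [1] is the smallest total reward of an oracle that samples from $p^*$, minus $\min_n\sum_t r_{t,n}$.

We write $\Phi(K,N,T)$ for the expression in the abstract. All implicit constants are absolute.

## IV. FAIR PROBABILISTIC TOLLED MIRROR DESCENT ALGORITHM

FP-TMD maintains a trial lottery $x_t$ and trains it against two opponents. The first is Hedge over the arms, which makes the running average of $x_t$ fair. The second is the arm that appears worst off under $x_t$, which pushes $x_t$ itself toward fairness.

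The second opponent is unreliable when $x_t$ puts much mass on rarely sampled meta-arms, so those meta-arms are charged a *toll*. The toll paid by $x_t$ covers the estimation error, while a fixed lottery pays only a harmonic sum. Since $x_t$ is still less fair than its average, it receives only a weight $\gamma$ in the lottery actually played.

The algorithm runs in epochs of lengths $H=H_0,2H_0,4H_0,\dots$, where $H_0=K+\lceil3L\rceil$. Define

$$\omega_H=\min\{\sqrt\kappa,\ (H/L)^{1/3}\},\qquad D_H=K+L\omega_H .$$

Within an epoch we drop the subscript $H$ and set

$$\gamma=\frac1{2\omega},\quad \eta=\frac1{4\sqrt H},\quad \theta=\sqrt{\frac{\gamma L}{H}},\quad \lambda=\frac{\sqrt{HD}}{\kappa},\quad j_0=\Big\lceil\frac H{K^2}\Big\rceil .$$

Since $H\ge3L$, we have $\theta\le\gamma\le1/2$. Let

$$B(u,x)=\sum_i\frac{(\sqrt{u_i}-\sqrt{x_i})^2}{\sqrt{x_i}},\qquad x^\circ=\arg\max_{x\in\mathcal P}\sum_i\sqrt{x_i}.$$

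Here $B$ is the Bregman divergence of $-2\sum_i\sqrt{x_i}$.

Rounds are numbered within the epoch. Let $M_{t,i}$ count the epoch's plays of meta-arm $i$ before round $t$. Let $\hat g_{t,n}$ be the vector of empirical means of arm $n$ from those plays, with entry zero where there is no sample.

**Algorithm 1** Fair Probabilistic Tolled Mirror Descent (FP-TMD)

Set $b=x^\circ$. Start each epoch with $x_1=x^\circ$ and $q_1$ uniform on $[N]$. For $t=1,\dots,H$:

1. Set $\bar x_t=\frac1t\sum_{s\le t}x_s$ and
$$p_t=\gamma x_t+(1-\gamma)\Big[\Big(1-\frac t{2H}\Big)b+\frac t{2H}\bar x_t\Big].$$
2. Choose $n_t\in\arg\min_n\langle x_t,\hat g_{t,n}\rangle$. Set the tolls $c_{t,i}=\min\{1,\ \lambda x_{t,i}/(M_{t,i}+j_0)\}$.
3. Play $a_t\sim p_t$ and observe $r_t$.
4. Set $\ell_t=(x_{t,a_t}/p_{t,a_t})\,r_t$ and $q_{t+1,n}\propto q_{t,n}e^{-\theta\ell_{t,n}}$.
5. Set
$$\rho_t=\frac{\langle q_t,r_t\rangle+\gamma\,(r_{t,n_t}+2-2c_{t,a_t})}{3},\qquad \hat\rho_{t,i}=\frac{\rho_t\mathbf 1\{a_t=i\}}{p_{t,i}+\eta\sqrt{x_{t,i}}}.$$
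6. Define $\tilde x$ by $\tilde x_i^{-1/2}=x_{t,i}^{-1/2}-\eta\hat\rho_{t,i}$. Set $x_{t+1}=\arg\min_{x\in\mathcal P}B(x,\tilde x)$.

At the end of the epoch, set $b=\bar x_H$.

Step 6 is well defined because $\rho_t\in[0,1]$ gives $\eta\sqrt{x_{t,i}}\,\hat\rho_{t,i}<1$. All iterates are strictly positive, since the square root has infinite slope at zero. By convexity $p_t\in\mathcal P$, so selection quotas hold in every round.

### A. Performance Analysis of FP-TMD Under Max-min Fairness Objective

#### 1) Bounds Within an Epoch

Fix an epoch and $s\le H$, and condition on all earlier epochs. Define

$$G(x)=\sum_i\frac{p_i^*}{\sqrt{x_i}},\qquad \mu_{t,i}=\frac{\sum_nq_{t,n}g_{n,i}+\gamma\,(g_{n_t,i}+2-2c_{t,i})}{3}.$$

The convex function $G$ is small when $x$ gives enough mass to the meta-arms used by $p^*$. The number $\mu_{t,i}$ is the mean of $\rho_t$ given the past and $a_t=i$.

**Lemma 1** (Mirror descent)**.** *We have $G(x^\circ)\le\sqrt K$ and*

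$$\mathbb E\Big[\sum_{t\le s}\langle p^*-x_t,\mu_t\rangle+4\sqrt H\,G(x_{s+1})\Big]\le8\sqrt{HK}+\sqrt H\,G(b).$$

**Lemma 2** (Hedge)**.**

$$\mathbb E\Big[\sum_{t\le s}\sum_nq_{t,n}\langle x_t,g_n\rangle-sf(\bar x_s)\Big]\le5\sqrt{HD}.$$

**Lemma 3** (Tolls)**.** *Let $W_t=\max_n\sum_ix_{t,i}|\hat g_{t,n,i}-g_{n,i}|$. Then*

$$\gamma\,\mathbb E\sum_{t\le s}\langle p^*,c_t\rangle\le2\sqrt{HD},\qquad \gamma\,\mathbb E\sum_{t\le s}\big(W_t-\langle x_t,c_t\rangle\big)\le11\sqrt{HD}.$$

The proofs are in Sections A–C of the Appendix.

#### 2) Upper Bound on Average Per-Round Regret

**Theorem 1.** *For every $K\ge2$, $N\ge1$, $T\ge1$ and every instance, FP-TMD satisfies $\mathbb E[R_T^f]=O(\Phi(K,N,T))$.*

*Proof outline*: The three lemmas bound a single sum of three nonnegative terms. These are the gap of $\bar x_s$, the gaps of the trial lotteries, and $G(x_{s+1})$. The first two bound the regret. The third shows that the next epoch's $b$ supplies useful samples, which closes an induction over epochs. The details are in Section D of the Appendix.

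### B. Performance Analysis of FP-TMD Under Reward Maximization Subject to Reward Floors

Consider maximizing $h(p)=\frac1N\sum_n\langle p,g_n\rangle$ over $\mathcal P$, subject to known floors $\langle p,g_n\rangle\ge d_n$ with $d_n\in[0,1]$. Let $h^*$ be the optimum, and let $V(p)=\max_n(d_n-\langle p,g_n\rangle)_+$ be the violation.

**Corollary 1.** *Suppose some unknown lottery in $\mathcal P$ exceeds every floor by a known margin $\xi\in(0,1]$. Then FP-TMD, run on $N+1$ virtual arms, achieves*

$$\mathbb E\sum_{t\le T}V(p_t)=O\big(\Phi(K,N+1,T)\big),\qquad \mathbb E\sum_{t\le T}(h^*-h(p_t))_+=O\big(\Phi(K,N+1,T)/\xi\big).$$

*Proof outline*: The standard exact penalty (compare [6]) turns this into a max-min problem. See Section E of the Appendix.

## V. MORE DISCUSSIONS ON PER-ROUND FAIRNESS

### A. Lower Bound on Average Per-Round Regret

**Theorem 2.** *Let $\mathcal P$ be the simplex. For every $K\ge2$, $N\ge1$, $T\ge1$ and every algorithm, even one that knows $T$, some instance with rewards in $\{0,1\}^N$ has $\mathbb E[R_T^f]=\Omega(\Phi(K,N,T))$.*

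*Proof outline*: The meta-arms are binary strings of length $m\le\log_2K$, and one secret string is optimal. The others form $m$ layers, according to their first wrong digit. Each layer harms its own hidden arm by $\epsilon\sqrt m$. One further hidden arm is harmed by $\epsilon$ on every layer, so mixing the layers cannot remove the unfairness.

The name of this last arm is split into $m$ pieces, and each layer carries information about only one piece. Passing a layer then takes about $\log N/(m\epsilon^2)$ plays. The learner either passes all layers, at a cost of order $\sqrt m\log N/\epsilon$, or pays order $\epsilon T$. The details are in Section F of the Appendix.

**Remark 1:** The construction associates every arm with every meta-arm, and different arms share noise. Theorem 1 also covers sparse associations and rewards that are independent across arms. We do not claim that it is tight for those subclasses.

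### B. Differences Compared to Cumulative Regret

The known primal-dual scheme [7], [8] achieves

$$\mathbb E[R_T]=O\big(\sqrt{KT}+\sqrt{T\log N}\big).$$

To see this, run Hedge on the losses $r_t$, so that $\sum_t\langle q_t,r_t\rangle\le\min_n\sum_tr_{t,n}+O(\sqrt{T\log N})$. Feed the rewards $\langle q_t,r_t\rangle$ to a bandit algorithm with $O(\sqrt{KT})$ pseudo-regret against adaptive adversaries [10], [17]. It earns at least $Tv-O(\sqrt{KT})$ in expectation, while the oracle's expected smallest total is at most $Tv$.

There are two consequences.

- If $\log N\le K/\sqrt{\log K}$ and $T\ge K$, both minimax regrets are $\Theta(\sqrt{KT})$.
- If $\log N\ge K$ and $T\ge(\log K)^{3/2}\log N$, the per-round minimax regret exceeds the cumulative one by a factor $\Omega((\log K)^{1/4})$. In this range, bounding $R_T$ through $R_T^f$ cannot give the optimal cumulative rate.

### C. Computation Complexity

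A round takes $O(NK)$ arithmetic operations and one Bregman projection. The projection is a convex program, and on the simplex it reduces to a monotone scalar equation. FP-OFU [1] solves a non-convex program in each round.

## VI. CONCLUSIONS

*Contributions:* We determined the minimax expected per-round regret of FP-MAB up to absolute constants, which we did not optimize. The results are theoretical, and we report no experiments.

*Key findings:* Making every round's lottery fair costs no more, in order, than a classical $K$-armed bandit until $N$ is almost exponential in $K$. Beyond that point, and at long horizons, the cost $\sqrt{T\log N}$ of protecting $N$ arms is multiplied by $(\log K)^{1/4}$.

## VII. APPENDIX

### A. Proof of Lemma 1

First-order optimality of $x^\circ$ gives $\sum_i(p_i^*-x_i^\circ)/\sqrt{x_i^\circ}\le0$. Hence $G(x^\circ)\le\sum_i\sqrt{x_i^\circ}\le\sqrt K$. Since

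$$B(p^*,x)=G(x)-2\sum_i\sqrt{p_i^*}+\sum_i\sqrt{x_i},$$

it follows that

$$B(p^*,x_{s+1})-B(p^*,x_1)\ge G(x_{s+1})-2\sqrt K.\tag{1}$$

Write $a=a_t$. Before projection, Step 6 changes only coordinate $a$. It gives $G(\tilde x)-G(x_t)=-\eta\langle p^*,\hat\rho_t\rangle$ and

$$\sqrt{\tilde x_a}-\sqrt{x_{t,a}}=\frac{\eta x_{t,a}\rho_t}{p_{t,a}+\eta\sqrt{x_{t,a}}\,(1-\rho_t)}\le\frac{\eta x_{t,a}\rho_t}{p_{t,a}}.$$

The Bregman projection satisfies $B(p^*,x_{t+1})\le B(p^*,\tilde x)$. Therefore

$$\langle p^*,\hat\rho_t\rangle-\frac{x_{t,a}\rho_t}{p_{t,a}}\le\frac{B(p^*,x_t)-B(p^*,x_{t+1})}{\eta}.\tag{2}$$

Given the past, $x_{t,a}\rho_t/p_{t,a}$ has mean $\langle x_t,\mu_t\rangle$. The mean of $\hat\rho_{t,i}$ is at least $\mu_{t,i}-\eta\sqrt{x_{t,i}}/p_{t,i}$.

To sum these biases, put $X_{t,i}=Hb_i+\sum_{t'\le t}x_{t',i}$. Step 1 gives $p_{t,i}\ge X_{t,i}/(4H)$. Also $x_{t,i}/X_{t,i}^2\le1/X_{t-1,i}-1/X_{t,i}$. By Cauchy–Schwarz,

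$$\sum_{t\le H}\frac{\sqrt{x_{t,i}}}{p_{t,i}}\le4H\Big(H\sum_{t\le H}\frac{x_{t,i}}{X_{t,i}^2}\Big)^{1/2}\le\frac{4H}{\sqrt{b_i}}.$$

The total bias against $p^*$ is thus at most $4\eta HG(b)=\sqrt H\,G(b)$. Sum (2) over $t\le s$, take expectations, and apply (1). ■

### B. Proof of Lemma 2

Since $p_t\ge\gamma x_t$, we have $0\le\ell_{t,n}\le1/\gamma$. Given the past, $\ell_{t,n}$ has mean $\langle x_t,g_n\rangle$ and second moment at most $1/\gamma$. The usual Hedge inequality for nonnegative losses [17] is

$$\sum_{t\le s}\langle q_t,\ell_t\rangle\le\min_n\sum_{t\le s}\ell_{t,n}+\frac{\log N}\theta+\frac\theta2\sum_{t\le s}\sum_nq_{t,n}\ell_{t,n}^2 .$$

Let $Z_n=\sum_{t\le s}(\ell_{t,n}-\langle x_t,g_n\rangle)$. Since $\theta\ell_{t,n}\le1$ and $e^z\le1+z+z^2$ for $z\le1$, iterated conditioning gives $\mathbb Ee^{\theta Z_n}\le e^{\theta^2H/\gamma}$. Hence $\mathbb E\max_nZ_n\le L/\theta+\theta H/\gamma$.

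Finally, $\min_n\sum_{t\le s}\ell_{t,n}\le sf(\bar x_s)+\max_nZ_n$. The expectation in the lemma is therefore at most

$$\frac{2L}\theta+\frac{3\theta H}{2\gamma}=\frac72\sqrt{2HL\omega}\le5\sqrt{HD}.\qquad■$$

### C. Proof of Lemma 3

For any nonnegative $\phi$ determined before round $t$,

$$\gamma\,\mathbb E[x_{t,i}\phi]\le\mathbb E[\mathbf 1\{a_t=i\}\phi].\tag{3}$$

Each value of $M_{t,i}$ occurs in at most one round with $a_t=i$. So for every $i$,

$$\gamma\,\mathbb E\sum_{t\le s}c_{t,i}\le\lambda\sum_{j=0}^{H-1}\frac1{j+j_0}\le\lambda\big(1+\log(1+K^2)\big)\le2\lambda\kappa=2\sqrt{HD}.$$

This proves the first bound.

If $\omega=(H/L)^{1/3}$, the second bound follows from $W_t\le1$ and $\gamma H=\frac12\sqrt{HL\omega}$. Assume from now on that $\omega=\sqrt\kappa$.

*Concentration.* Generate in advance $H$ reward vectors for each meta-arm, independently across meta-arms. Let $e_{n,i}(j)\le1$ be the absolute error in the empirical mean of arm $n$ after $j$ plays of $i$. Put

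$$U_{n,i}=\Big(\max_{j_0\le j\le H}j\,e_{n,i}(j)^2-\omega\Big)_+ .$$

By Hoeffding's maximal inequality, the probability that $j\,e_{n,i}(j)^2\ge z$ for some $j\in[k,2k)$ is at most $2e^{-z}$. At most $1+\log_2K^2\le3\omega^2$ such blocks cover $[j_0,H]$. Using $\omega^3e^{-\omega}\le27e^{-3}$, we get for $z\ge0$

$$\Pr(U_{n,i}>z)\le6\omega^2e^{-\omega-z}\le(8.5/\omega)\,e^{-z}.$$

Integrating gives $\mathbb Ee^{U_{n,i}/2}\le1+8.5/\omega$. For fixed $n$ these variables are independent across $i$, so

$$\mathbb E\max_n\sum_iU_{n,i}\le2\log N+17K/\omega\le17D/\omega.\tag{4}$$

*The toll covers the error.* We claim that whenever $M=M_{t,i}\ge j_0$,

$$x_{t,i}\,e_{n,i}(M)\le x_{t,i}c_{t,i}+x_{t,i}\sqrt{\omega/M}+\frac{U_{n,i}}{2\lambda}.$$

This is immediate if $c_{t,i}=1$. Otherwise $c_{t,i}\ge\lambda x_{t,i}/(2M)$, and the claim follows from

$$e_{n,i}(M)\le\sqrt{\frac\omega M}+\sqrt{\frac{U_{n,i}}M},\qquad x_{t,i}\sqrt{\frac{U_{n,i}}M}\le\frac{\lambda x_{t,i}^2}{2M}+\frac{U_{n,i}}{2\lambda}.$$

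Consequently,

$$W_t-\langle x_t,c_t\rangle\le\sum_{i:M_{t,i}<j_0}x_{t,i}\max_ne_{n,i}(M_{t,i})+\sum_{i:M_{t,i}\ge1}x_{t,i}\sqrt{\frac\omega{M_{t,i}}}+\frac{\max_n\sum_iU_{n,i}}{2\lambda}.$$

*Summation.* Multiply each of these three nonnegative terms by $\gamma$, sum over $t\le H$, and take expectations.

- For the first, $\mathbb E\max_ne_{n,i}(j)\le\sqrt{\log(2N)/(2j)}\le\sqrt{L/j}$ when $j\ge1$. By (3), the contribution is at most $K(1+2\sqrt{L(j_0-1)})\le K+2\sqrt{HL}\le3\sqrt{HD}$.
- For the second, split at $j_1=\gamma H/K$. Counts up to $j_1$ contribute at most $2K\sqrt{\omega j_1}$ by (3). Larger counts contribute at most $\gamma H\sqrt{\omega/j_1}$. The sum is $3\sqrt{\gamma\omega HK}\le3\sqrt{HD}$.
- By (4), the third contributes at most $17\gamma HD/(2\lambda\omega)=4.25\sqrt{HD}$.

The total is below $11\sqrt{HD}$. ■

### D. Proof of Theorem 1

We have $\langle p^*,g_n\rangle\ge v$ for every $n$. The choice of $n_t$ gives $\langle x_t,g_{n_t}\rangle\le f(x_t)+2W_t$. Hence

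$$3\langle p^*-x_t,\mu_t\rangle\ge v-\sum_nq_{t,n}\langle x_t,g_n\rangle+\gamma\Big[\delta(x_t)-2\big(W_t-\langle x_t,c_t\rangle\big)-2\langle p^*,c_t\rangle\Big].$$

Sum over $t\le s$, apply Lemmas 1–3, and average over earlier epochs. The constants add to $24+5+22+4=55$, so

$$\mathbb E\Big[s\,\delta(\bar x_s)+\gamma\sum_{t\le s}\delta(x_t)+12\sqrt H\,G(x_{s+1})\Big]\le55\sqrt{HD}+3\sqrt H\,\mathbb EG(b).\tag{5}$$

We show by induction that every epoch starts with

$$\mathbb EG(b)\le7\sqrt D,\qquad\mathbb E\delta(b)\le108\sqrt{D/H}.\tag{6}$$

In the first epoch this holds because $G(x^\circ)\le\sqrt K$, $\delta\le1$ and $H_0\le4D$.

Given (6), each of the three nonnegative terms in (5) has expectation at most $76\sqrt{HD}$. Thus $\mathbb EG(x_t)\le7\sqrt D$ for all $t$, and convexity gives $\mathbb EG(\bar x_H)\le7\sqrt D$. Also $\mathbb E\delta(\bar x_H)\le76\sqrt{D/H}\le108\sqrt{D/(2H)}$. Since $D_H$ is nondecreasing in $H$, (6) holds for the next epoch.

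By convexity of $\delta$, the expected regret of a full epoch is at most

$$\mathbb E\Big[\gamma\sum_{t\le H}\delta(x_t)+H\delta(b)+\frac1{2H}\sum_{t\le H}t\,\delta(\bar x_t)\Big]\le(76+108+38)\sqrt{HD}.$$

A truncated epoch costs no more, because gaps are nonnegative.

If $T>H_0$, every epoch begun by round $T$ has $H\le2T$. Summing the geometric series and using $D_{2T}\le2D_T$ gives $\mathbb E[R_T^f]=O(\sqrt{TD_T})$. If $T\le H_0$, then $D_T\ge K+\min\{L,T\}\ge T/4$, and the same bound follows from $R_T^f\le T$. Finally,

$$D_T\le2K+\min\{\sqrt\kappa\log N,\ T^{1/3}(\log N)^{2/3}\},\qquad\kappa\le3\log K.$$

Together with $R_T^f\le T$, this proves the theorem. ■

### E. Proof of Corollary 1

Let $\bar r_t$ be the average coordinate of $r_t$. Give the virtual arms the rewards

$$\frac{\xi\bar r_t+2}{5}\qquad\text{and}\qquad\frac{\xi\bar r_t+2+2(r_{t,n}-d_n)}5,\quad n\in[N].$$

These lie in $[0,1]$, and their smallest mean under $p$ is $(\xi h(p)+2-2V(p))/5$.

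Let $p'$ be a lottery with margin $\xi$. The mixture $(\xi p+V(p)p')/(\xi+V(p))$ meets all floors, so $\xi h(p)\le(\xi+V(p))h^*\le\xi h^*+V(p)$. The virtual optimum is therefore $(\xi h^*+2)/5$, and the virtual gap satisfies

$$5\delta(p)=\xi(h^*-h(p))+2V(p)\ge\max\{V(p),\ \xi(h^*-h(p))_+\}.$$

Apply Theorem 1. ■

### F. Proof of Theorem 2

We use the classical lower bound [16], [17]: for $K\ge2$, every algorithm has expected pseudo-regret $\Omega(\min\{T,\sqrt{KT}\})$ on some $K$-armed Bernoulli bandit. It applies here by giving all $N$ arms the same reward. The remaining term comes from the following lemma.

**Lemma 4.** *Let $m\ge1$ and $J\ge(16m)^4$ be integers with $2^m\le K$, $(3J)^m\le N$ and $T\ge8m^{5/2}\log J$. Every algorithm has an instance with $\mathbb E[R_T^f]\ge\frac1{200}\sqrt{Tm^{3/2}\log J}$.*

*Proof:* Set

$$s=\Big\lceil\frac T{4m^{3/2}}\Big\rceil,\qquad\epsilon=\sqrt{\frac{\log J}{8s}},\qquad\Delta=\epsilon\sqrt m.$$

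Then $2m\log J\le s\le T/(2m^{3/2})$. In particular, $\Delta\le1/4$ and $\epsilon T\ge\frac12\sqrt{Tm^{3/2}\log J}$.

*Step 1: the instances.* Identify $2^m$ meta-arms with $\{0,1\}^m$. Any others always give reward zero. For strings $\sigma$ and $a$, let $k(\sigma,a)$ be the first position at which they differ, or $m+1$ if they are equal.

Draw the following secrets independently and uniformly:

$$\sigma\in\{0,1\}^m,\qquad u_1,\dots,u_m\in[J^m],\qquad z_1,\dots,z_m\in[J].$$

*Layer $k$* is the set of strings $a$ with $k(\sigma,a)=k$. Playing a string generates independent coins $Y_1,\dots,Y_{J^m}$ and $Z_1,\dots,Z_J$. In layer $k\le m$, the coin $Y_{u_k}$ has mean $\frac12-\Delta$ and the coin $Z_{z_k}$ has mean $\frac12-\epsilon$. All other coins are fair, as are all coins of $\sigma$.

There are two kinds of arms:

- For each $u\in[J^m]$, one arm receives $Y_u$.
- For each $(\sigma',z')\in\{0,1\}^m\times[J]^m$, one arm receives $Z_{z'_{k(\sigma',a)}}$ when $a\ne\sigma'$ is played, and $Z_1$ when $\sigma'$ is played.

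This uses $J^m+(2J)^m\le N$ arms, and any remaining arms copy the first. The map from meta-arm and coins to rewards does not involve the secrets, so we may let the learner see the coins.

All means are at most $\frac12$, with equality under $\sigma$, so $v=\frac12$. The arms $u_k$ and $(\sigma,z)$ give, respectively,

$$\delta(p)\ge\Delta\,p(\text{layer }k)\ \text{ for each }k\le m,\qquad\delta(p)\ge\epsilon(1-p_\sigma).\tag{7}$$

*Step 2: the first $s$ plays of a layer look fair.* Give each layer a tape of $T$ coin arrays, read in order as the layer is played. After averaging over the $u_k$ and $z_k$, the tapes are independent of each other and of $\sigma$. Let $P$ be the joint law of $\sigma$, the tapes, and the learner's randomness.

Define $Q$ by making the first $s$ entries of each tape independent fair coins. The conditional law of the rest of that tape, given those entries, stays as under $P$.

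Consider $s$ samples of $J'$ coins, of which one, chosen uniformly and then fixed, has bias $\beta$. Expanding the squared likelihood ratio against fair coins gives

$$1+\chi^2=1+\frac{(1+4\beta^2)^s-1}{J'}.$$

We have $4\epsilon^2s=\frac12\log J$ and $4\Delta^2s=\frac12\log J^m$. So the first $s$ entries of a tape satisfy

$$1+\chi^2\le(1+J^{-m/2})(1+J^{-1/2})\le1+3J^{-1/2}.$$

Total variation is at most $\frac12\sqrt{\chi^2}$, and only $m$ tapes change. Therefore

$$\mathrm{TV}(P,Q)\le mJ^{-1/4}\le1/16.\tag{8}$$

*Step 3: layers cannot be skipped.* For $k\le m$, let $S_k$ be the set of strings that agree with $\sigma$ before position $k$. Let $\tau_k$ be the round of the $s$-th play in $S_k$, or $T$ if there is none. With $\tau_0=0$, these times are nondecreasing. Define:

- $C_k$, the number of plays in $S_k$ through round $\tau_k$, with $C_0=0$;
- $F_k$, the number of plays in layer $k$ during $(\tau_{k-1},\tau_k]$, and $F=\sum_kF_k\in[0,ms]$;
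- $\mathcal E$, the event that $\sigma$ is played at least $s$ times.

Under $Q$, given $\sigma_1,\dots,\sigma_{k-1}$, the history through $\tau_k$ is independent of $\sigma_k$. Indeed, until then each play in $S_k$ reads fresh fair coins, whichever layer it lies in. Each play of a string outside $S_k$ reads a tape determined by $\sigma_1,\dots,\sigma_{k-1}$.

So, conditionally on this history and these digits, each play in $S_k$ through $\tau_k$ has digit $k$ equal to $\sigma_k$ with probability $\frac12$. Applied at level $k-1$, this shows that the expected number of plays in $S_k$ through $\tau_{k-1}$ is $\frac12\mathbb E_QC_{k-1}$. Applied at level $k$, it then gives

$$\mathbb E_QF_k=\tfrac12\big(\mathbb E_QC_k-\tfrac12\mathbb E_QC_{k-1}\big).$$

On $\mathcal E$ we have $C_1=\dots=C_m=s$. Hence

$$\mathbb E_QF\ge\frac14\sum_{k=1}^m\mathbb E_QC_k\ge\frac{ms}4\,Q(\mathcal E).\tag{9}$$

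*Step 4: the regret.* If $P(\mathcal E)<\frac12$, the second inequality in (7) gives

$$\mathbb E_P[R_T^f]\ge\epsilon(T-s)/2\ge\epsilon T/4.$$

Otherwise, (8) and (9) give $\mathbb E_PF\ge ms\,(\frac7{64}-\frac1{16})=\frac3{64}ms$. Given the secrets, whether $t\in(\tau_{k-1},\tau_k]$ is determined before round $t$. Applying the first inequality in (7) with this $k$ yields

$$\mathbb E_P[R_T^f]\ge\Delta\,\mathbb E_PF\ge\tfrac3{256}\,\epsilon T.$$

In both cases the average over the secrets is at least the claimed bound, so some instance attains it. ■

To finish the proof of Theorem 2, we may assume $N\ge2$. Set

$$L'=\min\{\log N,\ T/8\},\qquad m=\Big\lfloor\min\Big\{\log_2K,\ \Big(\frac T{8L'}\Big)^{2/3}\Big\}\Big\rfloor\ge1,\qquad J=\Big\lfloor\frac{e^{L'/m}}3\Big\rfloor .$$

If $J\ge(16m)^4$, all hypotheses of Lemma 4 hold. Moreover $e^{L'/m}\le3(J+1)\le J^2$, so $m\log J\ge L'/2$. The worst-case regret is then $\Omega(\sqrt{TL'}\,m^{1/4})$.

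If $J<(16m)^4$, then

$$L'\sqrt m\le m^{3/2}\log\big(3(16m)^4\big)=O(2^m)=O(K).$$

Also $L'\sqrt m\le T$. The classical bound therefore gives $\Omega(\sqrt{TL'}\,m^{1/4})$ in this case as well.

By the choice of $m$,

$$\sqrt{TL'}\,m^{1/4}=\Omega\Big(\min\big\{\sqrt{TL'}\,(\log K)^{1/4},\ T^{2/3}L'^{1/3}\big\}\Big).$$

If $L'=T/8$, this is $\Omega(T)$. Otherwise $L'=\log N$, and the larger of this bound and the classical one is $\Omega(\Phi(K,N,T))$. ■
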